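# POLYLOGARITHMIC DEPENDENCE ON DIMENSION FOR DATA-BASED HISTOGRAMS WITH NEARLY INDEPENDENT COORDINATES OR DYADIC CELLS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A histogram is built from $n$ independent observations in $R^d$ on a partition into $k$ boxes. The partition may depend on the observations in any way and need not be recursive, and $d$ may grow with $n$. We prove that the random part of the $L_1$-error tends to zero almost surely if $k(\log 2d+\tau)^3=o(n)$, where $\tau$ is the Kullback–Leibler divergence of the distribution from the product of its marginals. For bounded $\tau$ this replaces the factor $d$ in the classical inequality by $\log^3 2d$.

For dyadic boxes we find the exact order, with no assumption on the distribution. If $d\ge3$ and $k,n\ge 2^{\sqrt d}$, the worst expected random error is of order $\min\{1,(k\log d\,\log\log d/n)^{1/2}\}$. Thus the factor $\log d$ which suffices for dyadic trees does not suffice for general partitions.

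*Key words and phrases:* Data-based histogram, empirical distribution, growing dimension, metric entropy, subcube partition.

## 1. INTRODUCTION AND SUMMARY

Let $X_1,\dots,X_n$ be independent observations on $R^d$ with distribution $\mu$, density $f$ and empirical distribution $\mu_n$. A *box* is a product of $d$ intervals. We write $|A|$ for volume and $\#$ for cardinality. The letters $C,c$ and the symbol $O(\cdot)$ refer to positive absolute constants.

After seeing the sample, one chooses a partition $\Phi_n$ of $R^d$ into at most $k$ boxes, called cells, and puts

$$f_n(x)=\mu_n(A)/|A|,\qquad \tilde f_n(x)=\mu(A)/|A|,\qquad x\in A\in\Phi_n .$$

Both functions are taken to be zero on cells of zero or infinite volume. The error $\int|f_n-f|$ of the histogram differs from the approximation error $\int|\tilde f_n-f|$ by at most the *random error*

$$\int|f_n-\tilde f_n|\ \le\ D_{n,k}\equiv\sup_\Phi\sum_{A\in\Phi}|\mu_n(A)-\mu(A)|. \tag{1}$$

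The supremum is over all partitions into at most $k$ boxes. Our question is how many cells can be chosen from the data before the random error ceases to be small.

For fixed $d$ and shrinking cells, Chen and Rubin [2] proved weak consistency under conditions which for $d>1$ include $k=o(\sqrt n)$. Chen and Zhao [3] proved strong consistency when $k=o(n/\log n)$. Zhao, Krishnaiah and Chen [12] arrived at $k=o(n)$. These authors count only the cells meeting a bounded set. The tool in [12] is an exponential bound for $P(D_{n,k}>\varepsilon)$, stated for every $\mu$ under a condition of the form

$$k\,d\,\log(3en/k)\le c\,\varepsilon^2n. \tag{2}$$

Lugosi and Nobel [8] treated general families of partitions through their growth functions. For the unions of boxes which occur here, Diakonikolas, Li and Schmidt [4] give the Vapnik–Chervonenkis bound $O(kd\log kd)$.

The factor $d$ looks natural, since a box has $2d$ faces. Yet partitions produced by recursive splitting do not pay it. Trees with $k$ leaves split a sample in at most $(dn)^k$ ways (see Xu, Ghosh and Tan [11]), and there are at most $(4d)^k$ dyadic trees with $k$ leaves. These counts rest on the tree structure, which a general partition lacks. We show that, under the conditions below, almost the same saving follows from the mere fact that the cells fill the space.

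Let $d=d_n$, $k=k_n$ and the density all depend on $n$. Denote by $\tau_n$ the Kullback–Leibler divergence of $\mu$ from the product of its one-dimensional marginals. It vanishes for independent coordinates, and it is at most $\log M$ if $f$ is bounded by $M$ times some product density.

**THEOREM 1.** *If*

$$k_n(\log 2d_n+\tau_n)^3/n\to0, \tag{3}$$

*then $\int|f_n-\tilde f_n|\to0$ a.s., however the partitions into at most $k_n$ boxes are chosen. Hence $\int|f_n-f|\to0$ a.s. if and only if the approximation error tends to zero a.s.*

One might expect the right factor to be $\log d$, as for dyadic trees. It is not. Put

$$g(d)=\log(16d)\,\log\log(16d).$$

A box in $U=[0,1)^d$ is *dyadic* if each side has the form $[a2^{-j},(a+1)2^{-j})$, where the integers $a,j$ may vary from side to side. Define $D^*_{n,k}$ as in (1), using all partitions of $U$ into at most $k$ dyadic boxes, recursive or not. Partitions of $\{0,1\}^d$ into subcubes form a special case.

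**THEOREM 2.** (i) *There are at most $\exp(Ckg(d))$ partitions of $U$ into at most $k$ dyadic boxes. For every distribution $\mu$ on $U$ and every $\varepsilon>0$,*

$$P(D^*_{n,k}>\varepsilon)\le\exp\{Ckg(d)-n\varepsilon^2/2\},\qquad ED^*_{n,k}\le C\min\{1,\sqrt{kg(d)/n}\}.$$

(ii) *If $\mu$ is uniform on $U$ and $k,n\ge2^{\sqrt d}$, then*

$$ED^*_{n,k}\ge c\min\{1,\sqrt{kg(d)/n}\}.$$

So, in the range of (ii), the condition $k_ng(d_n)=o(n)$ is necessary and sufficient for the random error of all dyadic histograms to vanish for all sequences of densities. Since the uniform density has $\tau_n=0$, the factor $\log^3 2d$ in (3) cannot be replaced by $o(g(d))$. For arbitrary boxes we do not close the gap between these two factors, and we do not know whether $\tau_n$ can be dropped from (3).

Two combinatorial results are close to Theorem 2. Alon, Balogh and Potapov [1] count all subcube partitions, and also those made of points and subcubes of one fixed dimension. Korshunov and Kuznetsov showed that *covering* a random half of $\{0,1\}^d$ by subcubes contained in it takes order $2^d/g(d)$ subcubes; see Pippenger [9]. For (ii) the subcubes must be disjoint, and we prove this stronger upper bound directly.

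Section 2 establishes the inequality which takes the place of (2). Theorems 1 and 2 are proved in sections 3 and 4.

## 2. AN INEQUALITY

**THEOREM A.** *Let $\nu$ be a product probability measure on $R^d$, let $\mu\ll\nu$, and let $M\ge1$ and $0<\varepsilon<1$ satisfy $\mu(d\mu/d\nu>M)\le\varepsilon/8$. Then*

$$P(D_{n,k}>\varepsilon)\le\exp(-n\varepsilon^2/16)\qquad\text{whenever}\qquad n\varepsilon^2\ge Ck\log^3(2dM/\varepsilon).$$

Probabilities may be read as outer probabilities.

The proof describes a partition approximately by a short message. Its starting point is that the neighbours of a cell across two different faces would overlap unless one of them stopped near the other face. A few neighbours therefore determine almost all faces of the cell.

We use the algorithm of Kleitman and Winston [7] in Lemma 1, the sampling idea of Haussler and Welzl [6] in Lemma 2, and the minimax view of boosting (Freund and Schapire [5]) in Lemma 3. We write $s_i(A)$ for the length of the $i$-th side of $A$ and $b_i(A)$ for its upper endpoint. Recall that a set of size at most $x$ has at most $(ex/y)^y$ subsets of size at most $y$, for $0<y\le x$.

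**LEMMA 1.** *Let $R\subset U$ have volume $N2^{-m}>0$, let $V_0$ be the set of dyadic boxes of volume $2^{-m}$ contained in $R$, and let $h\ge1$ be an integer. There are at most $\exp(CNh2^{-h}\log^22d)$ subsets of $V_0$, called containers, each of size at most $3N(2d)^{2h}$, such that every family of disjoint members of $V_0$ lies in a container.*

*Proof.* Suppose that $V\subset V_0$ and $\#V\ge KN$, where $K\ge2d^{2j}$ and $j\ge1$ is an integer. Let $\psi(x)$ count the members of $V$ containing $x$. The Cauchy–Schwarz inequality gives $\int\psi^2\ge K\int\psi$.

A dyadic box containing $x$ is determined by its side lengths. If $|Q\cap Q'|\ge2^{-m-j}$, the side lengths of $Q'$ arise from those of $Q$ by at most $j$ operations of halving one and doubling another. Given $x\in Q$, there are thus at most $d^{2j}$ such $Q'\ni x$. The number of ordered intersecting pairs in $V$, equal pairs included, is therefore

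$$\int\sum_{Q,Q'\ni x}\frac{dx}{|Q\cap Q'|}\ \ge\ 2^{m+j}\int\psi(\psi-d^{2j})\ \ge\ 2^{j-1}K\,\#V. \tag{4}$$

Given a disjoint family $P$, start with $V=V_0$. While $\#V>2N(2d)^{2h}$, choose a $Q\in V$ meeting the most members of $V$, breaking ties by a fixed order. If $Q\in P$, accept it and delete all members meeting it. Otherwise delete $Q$ alone. The container consists of the final $V$ and the accepted boxes, of which there are at most $N$. It contains $P$ and is determined by the steps at which acceptance occurs.

For $a=0,1,\dots$ put $K_a=2^{a+1}(2d)^{2h}$ and $j=h+\lfloor a/(2\log_22d)\rfloor$. Consider the steps with $K_aN<\#V\le2K_aN$. There are at most $2K_aN$ of them, and by (4) at most $4N2^{-j}$ are acceptances. These can be placed in at most $\exp(CNj2^{-j}\log2d)$ ways. Each $j\ge h$ arises from $O(\log 2d)$ values of $a$, and multiplying over $a$ proves the lemma. ∎

**LEMMA 2.** *Let $\Gamma\ge2d$ be an integer, and let $\mathcal T$ be a class of partitions of $U$ into at most $2k$ half-open boxes, each of volume at most $1/k$. There are an integer $2\le J\le C\Gamma^4$ and a subclass of at most $e^{Ck}$ reference partitions with the following property. For each $\Phi\in\mathcal T$ there are a reference partition $\Phi'$ and a set $\Omega$, with $|U\setminus\Omega|\le12\cdot2^{-\Gamma}$, such that within $\Omega$ each cell of either partition meets at most $J$ cells of the other.*

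*Proof.* For a cell $A$ with $|A|\ge2^{-\Gamma}/k$, let $2^{-a_i}$ be the largest power of two not exceeding $s_i(A)$. Round the endpoints of the $i$-th side inward to multiples of $2^{-a_i-2\Gamma}$, and call the resulting box $A^-$. The family $P(\Phi)$ of these boxes leaves volume at most $3\cdot2^{-\Gamma}$ uncovered.

Let $N$ be the power of two in $[2^{2\Gamma+1}k,2^{2\Gamma+2}k)$. Every interval contains a dyadic interval of at least a quarter of its length, so each $A^-$ contains a dyadic box $Q$ of volume $1/N$. Since $s_i(A)/s_i(Q)\le N/k$, a given $Q$ is compatible with at most $e^{C\Gamma^2}$ boxes $A^-$.

Apply Lemma 1 with $R=U$ and $h$ a large multiple of $\Gamma$. We obtain at most $e^{Ck}$ families $\mathcal U$, one of which contains $P(\Phi)$. Each consists of at most $ke^{C\Gamma^2}$ boxes of volume at most $1/k$.

Put each member of $P(\Phi)$ into a set $S$ independently with probability $\Gamma^{-2}$. Call a member of $\mathcal U$ *missed for* $\Phi$ if it meets more than $J$ boxes of $P(\Phi)$ but none of $S$. For $J$ a large multiple of $\Gamma^4$, the expected number of missed boxes is at most $\#\mathcal U\,e^{-J/\Gamma^2}\le k2^{-\Gamma}$. Hence we can fix $S$ with $\#S\le6k/\Gamma^2$ and at most $3k2^{-\Gamma}$ missed boxes. There are at most $e^{Ck}$ possible pairs $(\mathcal U,S)$. For each pair which occurs, choose as reference one partition giving rise to it.

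Suppose that $\Phi$ and $\Phi'$ have the same pair. A box of $P(\Phi')$ either belongs to $S$ or is disjoint from all boxes of $S$. So it meets at most $J$ boxes of $P(\Phi)$ unless it is missed for $\Phi$. The same holds with the roles exchanged. Take for $\Omega$ the set covered by both $P(\Phi)$ and $P(\Phi')$, with all missed boxes removed. ∎

The next lemma concerns one cell $B$ of a partition of $U$ into half-open boxes. Fix $J\ge2$ and put

$$r=\lceil200(1+4\log_2J)\rceil. \tag{5}$$

Fix $p\in B$ and numbers $p_i\le u_i<b_i(B)\le w_i$ for $i\in[d]=\{1,\dots,d\}$. For $F\subset[d]$, let $z(F)\in B$ have coordinates $u_l$ for $l\in F$ and $p_l$ for $l\notin F$. Let $z(F,i,x)$ be this point with its $i$-th coordinate replaced by $x$.

Suppose that a set $K(G)\subset[d]$, increasing in $G$, is given for each $G\subset[d]$ with $\#G\le2r$. Assume that

$$\text{for } i\notin K(G),\text{ the points } z(F,i,w_i),\ F\subset G,\text{ lie in } U \text{ and occupy at most } J^2 \text{ cells.} \tag{6}$$

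A *probe* is a triple $(G,F,i)$ with $F\subset G$ and $\#G\le2r$. It is *live* if $i\notin K(G)$. Its cell is then the cell $A=A(F,i)$ containing $z(F,i,w_i)$. The probe *hits* $l$ if $l\in K(G)$, or if it is live and $b_l(A)\le w_l$. It *errs at* $l$ if it is live and $b_l(A)\le u_l$.

**LEMMA 3.** *Mark the cells other than $B$ independently with probability $\delta$. Put $v=\lceil C_0\delta^{-1}\log2d\rceil$, where $C_0$ is a large absolute constant, and suppose that $v\le d$. With probability at least $1-1/d$ there is a nonempty list of $O(\log2d)$ probes, the live ones having marked cells, with the following property. For all but $2v$ indices $l$, at least $3/10$ of the probes hit $l$ and at most $1/10$ err at $l$.*

*Proof.* Let $i,l\notin K(G)$ be distinct. Neither $A(F,i)$ nor $A(F,l)$ equals $B$. They also differ from each other, since a box containing $z(F,i,w_i)$ and $z(F,l,w_l)$ contains $z(F)$. Thus they cannot both contain the point obtained from $z(F)$ by substituting both $w_i$ and $w_l$. It follows that

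$$(G,F,i)\text{ hits } l\qquad\text{or}\qquad(G,F,l)\text{ hits } i. \tag{7}$$

Let $\Delta$ be the set of probability vectors on $[d]$ with entries at most $1/v$. Given $\alpha,\beta\in\Delta$, take independently an index $i\sim\alpha$, indices $j_1,j_2,\ldots\sim\beta$, fair bits $\sigma_1,\sigma_2,\dots$, and $m$ uniform on $\{r,\dots,2r-1\}$. Consider the probe $(G_m,F_m,i)$, where

$$G_m=\{j_a:a\le m\},\qquad F_m=\{j_a:a\le m,\ \sigma_a=1\}.$$

Condition on $(G_m,F_m)$ and write $\kappa=\alpha(K(G_m))$. By (7), an independent $l\sim\alpha$ is hit with probability at least

$$\kappa+\tfrac12\{(1-\kappa)^2-1/v\}\ge\tfrac12-\tfrac1{2v}. \tag{8}$$

Next we bound the probability of erring at the independent index $j_{m+1}$. Averaging over $m$ shows that $P\{i\in K(G_{m+1})\setminus K(G_m)\}\le1/r$. If $i\notin K(G_{m+1})$, let $Z$ count the $a\le m+1$ for which $b_{j_a}(A(F_{m+1},i))\le u_{j_a}$. Otherwise put $Z=0$.

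Condition on $m$, $i$ and the $j_a$. A cell for which this count equals $y$ can occur only if the $y$ corresponding bits vanish, so it has probability at most $2^{-y}$. The conditional mean of $Z$ is therefore at most the entropy of the cell, which by (6) is at most $2\log_2J$.

The event that $i\notin K(G_{m+1})$ and the probe errs at $j_{m+1}$ is independent of $\sigma_{m+1}$. When this event occurs and $\sigma_{m+1}=0$, the index $m+1$ is counted by $Z$. Symmetry among the indices $a\le m+1$ now gives

$$P(\text{the probe errs at } j_{m+1})\le(1+4\log_2J)/r\le1/200. \tag{9}$$

Consider the distributions on probes under which the conditional law of $i$ given $(G,F)$ lies in $\Delta$. They form a compact convex set. The payoff

$$P(\text{hits } l\sim\alpha)-10\,P(\text{errs at } l\sim\beta)$$

is affine in this distribution and in $(\alpha,\beta)$. By (8), (9) and the minimax theorem, a single distribution has payoff at least $0.4$ for all $\alpha,\beta\in\Delta$. Under it the first probability is always at least $0.4$ and the second at most $0.06$. Hence fewer than $v$ indices are hit with probability below $0.4$, and fewer than $v$ have error probability above $0.06$. Discard these indices.

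By Hoeffding's inequality we can fix $O(\log2d)$ pairs $(G,F)$ such that averaging over them changes each of the $2d$ hit and error probabilities by at most $0.01$. Take one such pair, and let $\alpha\in\Delta$ be the conditional law of $i$. Call $i\notin K(G)$ marked if $A(F,i)$ is marked, and mark the $i\in K(G)$ with probability $\delta$ by fresh coins. These marks are independent, because the cells are distinct. For $Y\subset[d]$, Bernstein's inequality gives

$$P\{|\alpha(\text{marked part of } Y)-\delta\alpha(Y)|>\delta/200\}\le2e^{-c\delta v}.$$

Apply this, for every chosen pair, to $Y=[d]$ and to the $2d$ sets of indices $i$ whose probes hit, or err at, a given $l$. With probability at least $1-1/d$, conditioning $i$ on being marked then changes each probability by at most $0.011$. Finally draw one marked $i$ for each pair. By Hoeffding's inequality, some outcome changes the averages by at most a further $0.01$. ∎

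**LEMMA 4.** *Let $0<\varepsilon<1$. There is a class of at most $\exp(Ck\log^3(2d/\varepsilon))$ families, each consisting of at most $2k$ disjoint boxes of total volume at least $1-\varepsilon$, with the following property. For every partition of $(0,1)^d$ into at most $k$ boxes, some family in the class has each of its boxes contained in a cell.*

*Proof.* Put $\lambda=\log(2d/\varepsilon)$. Dividing $\varepsilon$ by a constant, we may assume that $\lambda$ exceeds any prescribed absolute constant.

*Step 1. Reduction to a finite class.* Take a grid of mesh $1/N$, where $N=\lceil8dk/\varepsilon\rceil$, and assign each grid cube to the cell containing its centre. Cut each resulting box $A$ into $\lceil k|A|\rceil$ equal slices. This gives a finite class $\mathcal T$ as in Lemma 2, with $\log\#\mathcal T=O(dk\log N)$.

A box inside a new cell, with its faces moved inward by $1/N$, lies inside an original cell. For $2k$ boxes this costs volume at most $\varepsilon/2$. It is therefore enough to describe, for each $\Phi\in\mathcal T$, boxes in distinct cells of $\Phi$ with total volume at least $1-\varepsilon/2$, using $O(k\lambda^3)$ bits. All integers in the message are written in a prefix code.

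*Step 2. Parameters.* Apply Lemma 2 with $\Gamma=\lceil e^{2\lambda}\rceil$, and begin the message by naming $\Phi'$. Then $\log J$ and the number $r$ in (5) are $O(\lambda)$. Put

$$H=\lceil\log_4d\rceil,\qquad\eta_t=3^{-t}e^{-2\lambda},\qquad\gamma=\eta_H/2,\qquad L_t=C_13^t\lambda^2\qquad(0\le t\le H).$$

The constant $C_1$ is chosen in Step 4, and $\lambda$ is then taken so large that $L_H\le\Gamma/2$.

A *piece* is an intersection $A\cap A'$ with $A\in\Phi$ and $A'\in\Phi'$. It is *$t$-large* if its volume is at least $e^{-L_t}/k$. Since $|A|,|A'|\le1/k$, a $t$-large piece satisfies

$$e^{-L_t}\le\frac{s_i(A)}{s_i(A')}\le e^{L_t},\qquad\varrho(A,A')\equiv\sum_i\Big|\log\frac{s_i(A)}{s_i(A')}\Big|\le2L_t. \tag{10}$$

Let $\Xi_t\subset U$ consist of the points with at least one of the following properties:

- the point is outside $\Omega$;
- its piece is not $t$-large;
- in more than $L_t/\lambda$ coordinates $i$, it is within $\eta_0s_i(A)$ of an endpoint of its cell $A\in\Phi$.

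At most $2kJ$ pieces meet $\Omega$, and $2d\eta_0\le e^{-\lambda}$. Hence

$$|\Xi_t|\le12\cdot2^{-\Gamma}+2Je^{-L_t}+e^{-L_t}\le4Je^{-L_t}. \tag{11}$$

Give the cells of $\Phi$ independent ranks with $P(\text{rank}\ge t)=4^{-t}$. Let $\mathcal B_t$ be the set of cells of rank at least $t$ which have a $t$-large piece. For $t=H,H-1,\dots,0$ we shall describe, for each $B\in\mathcal B_t$, a box $\hat B\subset B$ whose endpoints in coordinate $i$ are within $\eta_ts_i(B)$ of those of $B$. At $t=0$ these boxes leave volume at most $|\Xi_0|+2d\eta_0\le\varepsilon/2$ uncovered.

*Step 3. Anchors and stops.* For the moment, sender and receiver share a random seed. It consists of independent uniform variables $\theta_1,\dots,\theta_d$ on $[0,1]$ and, for each cell of each reference partition, an independent sequence of uniform points in that cell.

For $B\in\mathcal B_t$, let $B'\in\Phi'$ give its largest piece. Listing the cells $B$ in the order of their $B'$, we specify all the $B'$ with $O(k)$ bits. The *anchor* $p$ is the first point in the sequence of $B'$ which falls in $B$. It is uniform on $B\cap B'$. Its index has mean at most $e^{L_t}$ and costs $O(L_t)$ bits on average.

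We explain how to describe the upper endpoints of $\hat B$. The lower ones are treated in the same way after reflection. Endpoint conventions do not matter, because almost surely none of the test points defined below lies on the boundary of a cell.

The *stops* in coordinate $i$ are $p_i$ and the numbers $p_i+(1+\gamma)^{a+\theta_i}$, where the integer $a$ satisfies

$$\tfrac14\gamma e^{-L_t}s_i(B')\le(1+\gamma)^a\le2e^{L_t}s_i(B').$$

There are at most $q=e^{C\lambda}$ stops. Since $L_t\le\Gamma$, this $C$ does not depend on $C_1$. By (10) there are consecutive stops with $u_i<b_i(B)\le w_i$, and consecutive stops up to $w_i$ differ by at most $\gamma s_i(B)$. So we can always describe the $i$-th endpoint *directly*, by naming $i$ and $u_i$, at a cost of $O(\lambda)$ bits. At level $H$ we do this for every endpoint.

*Step 4. Generic cells.* Let $t<H$. The *test points* of $B$ are obtained from $p$ by replacing at most $2r+1$ coordinates by stops. Call $B$ *generic* if no test point lies in $\Xi_{t+1}$.

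For $R\subset[d]$, let $\mathcal M_R$ be the composition of the one-dimensional Hardy–Littlewood maximal operators in the coordinates of $R$. Its norm on $L_2$ is at most $C^{\#R}$. The density of $(1+\gamma)^{a+\theta_i}$ is at most $4/\gamma$ times the uniform density on $[0,(1+\gamma)^{a+1}]$. Therefore

$$P(B\text{ is not generic}\mid p)\le\sum_{\#R\le2r+1}(4q/\gamma)^{\#R}\,\mathcal M_R1_{\Xi_{t+1}}(p).$$

The anchors are uniform on disjoint pieces of volume at least $e^{-L_t}/k$. By the Cauchy–Schwarz inequality and (11), the expected number of nongeneric cells in $\mathcal B_t$ is at most

$$k\,e^{L_t+C\lambda^2}|\Xi_{t+1}|^{1/2}\le k\,e^{C\lambda^2-L_t/2}\le k/d, \tag{12}$$

provided that $C_1$ is large enough. We describe nongeneric cells directly.

*Step 5. Describing a generic cell by its neighbours.* For $\#G\le2r$, say that $G$ *blocks* the stop $x$ in coordinate $i$ if the points $z(F,i,x)$, $F\subset G$, satisfy at least one of the following:

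- one of them is outside $U$;
- they occupy more than $J$ cells of $\Phi'$;
- one of them lies in a cell $A'\in\Phi'$ with $\varrho(A',B')>4L_{t+1}$.

The receiver can decide this from $G$ and $(u_l)_{l\in G}$, which cost $O(\lambda^2)$ bits. No stop $x\le u_i$ is blocked. Indeed, the points then lie in $B\setminus\Xi_{t+1}$, and Lemma 2 and (10) apply.

Let $K(G)$ be the set of $i$ for which $G$ blocks $w_i$. It increases with $G$, and (6) follows from genericity and Lemma 2. The cell $A$ of a live probe has a $(t+1)$-large piece, and by (10),

$$\varrho(A,B')\le6L_{t+1},\qquad\varrho(A,B)\le8L_{t+1}. \tag{13}$$

Apply Lemma 3 conditionally on the seed and the rank of $B$, marking the cells of rank at least $t+1$. Thus $\delta=4^{-t-1}$. If $v>d$, or if the required list does not exist, describe $B$ directly. Otherwise the cell $A$ of each live probe in the list belongs to $\mathcal B_{t+1}$, so $\hat A$ is among the boxes the receiver already has.

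To say which box it is, send $F$, $i$ and $w_i$, which determine $z=z(F,i,w_i)\in A$. Since $z\notin\Xi_{t+1}$, at most $L_{t+1}/\lambda$ coordinates $z_l$ are outside the corresponding sides of $\hat A$. Each is moved inside by adding $\pm2^a$, where $s_l(A)/4<2^a\le s_l(A)/2$. By (13), naming $l$, the sign and $a$ takes $O(\lambda)$ bits. The corrected point identifies $\hat A$, because the boxes of level $t+1$ are disjoint. A probe thus costs $O(L_{t+1})$ bits in all.

For each probe and each $l$, the receiver computes

$$y_l=\min\{\text{first stop in coordinate } l \text{ blocked by } G,\ \ b_l(\hat A)\},$$

where a missing term counts as $+\infty$. If the probe hits $l$, then $y_l\le w_l$. Also

$$y_l\ge u_l-2\eta_{t+1}s_l(B), \tag{14}$$

unless the probe errs at $l$, or is live with $s_l(A)>2s_l(B)$.

By (13), the last possibility occurs for at most $12L_{t+1}$ indices per probe. So it affects more than a tenth of the probes for at most $120L_{t+1}$ indices. We describe these endpoints directly, together with the $2v$ exceptions of Lemma 3.

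For every other $l$, at least $3/10$ of the values $y_l$ are at most $w_l$, and at most $2/10$ violate (14). Their lower quartile therefore lies in $[u_l-2\eta_{t+1}s_l(B),\,w_l]$. The receiver takes the largest stop strictly below this quartile, or $p_l$ if there is none. The result lies in $[p_l,u_l]$, and its distance from $b_l(B)$ is at most

$$(2\eta_{t+1}+2\gamma)s_l(B)\le\eta_ts_l(B),$$

as required.

*Step 6. Length of the message.* A generic cell at level $t<H$ costs on average

$$O(\lambda L_{t+1}+\lambda v)=O(3^t\lambda^3+4^t\lambda^2)$$

bits. This includes the case $v>d$, and the cost $O(d\lambda)$ incurred with probability at most $1/d$ when Lemma 3 fails. By (12), nongeneric cells add $O(k\lambda)$ bits per level on average, apart from their anchors. The same is true of level $H$. Since $E\#\mathcal B_t\le2k4^{-t}$, the expected length of the whole message is at most

$$Ck\sum_{t=0}^H\{(3/4)^t\lambda^3+\lambda^2\}\le Ck\lambda^3.$$

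By Markov's inequality, for each $\Phi\in\mathcal T$ a random seed admits a message of length $O(k\lambda^3)$ with probability at least $1/2$. Hence some fixed list of $1+\lceil\log_2\#\mathcal T\rceil$ seeds contains a suitable seed for every $\Phi$. Naming it costs $O(\lambda+\log k)$ further bits. ∎

*Proof of Theorem A.* The coordinatewise quantile map of $\nu$ carries Lebesgue measure on $(0,1)^d$ to $\nu$, and the inverse image of a box is a box. Composing $d\mu/d\nu$ with this map, we may assume that $\nu$ is Lebesgue measure on the cube.

Apply Lemma 4 with $\varepsilon/(8M)$ in place of $\varepsilon$. For a family $P$ in the resulting class, let $W$ be the uncovered set and put $P^+=P\cup\{W\}$. Then $\mu(W)\le M|W|+\varepsilon/8\le\varepsilon/4$. If each box of $P$ lies in a cell of $\Phi$, then

$$\sum_{A\in\Phi}|\mu_n(A)-\mu(A)|\le\sum_{Q\in P^+}|\mu_n(Q)-\mu(Q)|+2\mu(W).$$

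For any fixed partition $\Pi$ into measurable sets, Hoeffding's inequality applied to the unions of its members gives

$$P\Big\{\sum_{Q\in\Pi}|\mu_n(Q)-\mu(Q)|>x\Big\}\le2^{\#\Pi}e^{-nx^2/2}. \tag{15}$$

Taking $x=\varepsilon/2$ and summing over the class, we obtain

$$P(D_{n,k}>\varepsilon)\le\exp\{Ck\log^3(2dM/\varepsilon)-n\varepsilon^2/8\}.$$

This proves Theorem A. ∎

## 3. PROOF OF THEOREM 1

Let $\nu$ be the product of the marginals of $\mu$, and let $\varphi=d\mu/d\nu$. Since $x\log x\ge-1$, we have $\int\log^+\varphi\,d\mu\le\tau_n+1$. Fix $0<\varepsilon<1$ and put

$$M=\exp\{8(\tau_n+1)/\varepsilon\}.$$

Markov's inequality gives $\mu(\varphi>M)\le\varepsilon/8$. Moreover, $\log(2d_nM/\varepsilon)$ is bounded by a multiple of $\log2d_n+\tau_n$ which depends only on $\varepsilon$. By (3) and Theorem A,

$$P(D_{n,k_n}>\varepsilon)\le\exp(-n\varepsilon^2/16)$$

for all large $n$. The theorem follows from (1) and the Borel–Cantelli lemma. ∎

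## 4. PROOF OF THEOREM 2

We begin with (i). Consider a dyadic partition with at most $k$ cells, of which $k_m$ have volume $2^{-m}$. Let $R_m$ be the union of the cells of volume at most $2^{-m}$, and put

$$N_m=2^m|R_m|=\sum_{j\ge m}k_j2^{m-j}.$$

The $N_m$ are integers, the nonzero ones form an initial segment, and $\sum_mN_m\le2k$. So there are at most $4^k$ possible sequences $(N_m)$.

Fix such a sequence, and choose the cells in order of decreasing volume. When we come to volume $2^{-m}$, the set $R_m$ is already determined. Apply Lemma 1 to it with $h=\lceil\log_2\log16d\rceil$. We must choose a container and then at most $N_m$ of its members. The number of ways is at most

$$\exp(CN_mh2^{-h}\log^22d)\,\{3e(2d)^{2h}\}^{N_m}\le\exp(CN_mg(d)).$$

Multiplying over $m$ proves the count. The probability bound follows from (15), and integration gives the bound on the mean.

For (ii) we need one more lemma. Its proof is a continuous-time form of the method of Rödl [10], with the rates adjusted so that every vertex disappears at rate exactly one.

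**LEMMA 5.** *Let $W_0$ contain each vertex of $\{0,1\}^d$ independently with probability $p$. The least number of disjoint subcubes with union $W_0$ has expectation at most $C2^d/g(d)$.*

*Proof.* Put $\xi=\log^{-2}d$. We may assume that $d$ is large and $p>\xi$, since otherwise single vertices will do. We remove subcubes during the time $0\le t\le\log(p/\xi)$, and write $W_t$ for the remaining set. Put $\rho=pe^{-t}$, and let $m=2^r$ be the largest power of two with

$$m\le\frac{\log d\,\log\log d}{4\log(e/\rho)}.$$

Then $c\log d\le m\le\log^2d$, so $r\ge\log\log d$ and $\rho^{-m}\le d^{r/4}$. Since $2^j/j$ is nondecreasing on the positive integers,

$$\rho^{-2^j}\le d^{j/4}\qquad(1\le j\le r). \tag{16}$$

Give every $r$-dimensional subcube contained in $W_t$ the weight

$$w=(1-\xi)\binom dr^{-1}\rho^{1-m}.$$

Let $\ell(x)$ be the total weight of those containing $x$, and $\ell(x,y)$ the total weight of those containing both $x$ and $y$. Call such a subcube *allowed* if $\ell(x)\le1$ and $\ell(x,y)\le d^{-1/2}$ for all distinct $x,y$ in it.

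Remove each allowed subcube at rate $w$. In addition, remove each $x\in W_t$ singly, at the nonnegative rate which makes its total removal rate equal to one. Two given vertices are then removed together at rate at most $d^{-1/2}$. So a set $Y\subset W_t$ loses a member at a rate between $\#Y-(\#Y)^2d^{-1/2}$ and $\#Y$. Consequently $P(x\in W_t)=\rho$, and

$$\rho^{\#Y}\le P(Y\subset W_t)\le(1+d^{-1/3})\rho^{\#Y}\qquad\text{if }\#Y\le2\log^2d. \tag{17}$$

Two independent uniform $r$-dimensional subcubes through $x$ meet in dimension $j$ with probability at most $(r^2/d)^j$. Their union then has $2m-2^j$ vertices. By (16),

$$\sum_{j=1}^r(r^2/d)^j\rho^{-2^j}\le2r^2d^{-3/4}.$$

Write $E_x$ for expectation given $x\in W_t$. Expanding the squares and using (17), we get

$$E_x\ell(x)\ge1-\xi,\qquad E_x\{\ell(x)-1+\xi\}^2\le2d^{-1/3},\qquad E_x\sum_{y\ne x}\ell(x,y)^2\le4mr^2d^{-3/4}.$$

If $\ell(x)>1$, then $\ell(x)\le\xi^{-2}\{\ell(x)-1+\xi\}^2$. If $\ell(x,y)>d^{-1/2}$, then $\ell(x,y)\le d^{1/2}\ell(x,y)^2$. Thus the subcubes which are not allowed have expected total weight at most

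$$\rho2^d\,(2\xi^{-2}d^{-1/3}+4mr^2d^{-1/4})\le\rho2^dd^{-1/5}.$$

The total rate of single removals equals $\sum_{x\in W_t}(1-\ell(x))$ plus $m$ times this weight. Its expectation is therefore at most $2\xi\rho2^d$. Allowed subcubes are removed at total rate at most $\#W_t/m$.

At the final time we take the remaining vertices singly. Since $d\rho=-\rho\,dt$, the expected number of parts is at most

$$2^d\Big\{3\xi+\int_0^1\frac{8\log(e/\rho)}{\log d\,\log\log d}\,d\rho\Big\}\le C2^d/g(d).\qquad∎$$

We now prove (ii). Let $c_1<1$ be a small absolute constant and $M_0\ge2/c_1$ a large one, chosen in this order. If $\min\{c_1kg(d),n\}<2M_0$, it is enough to halve the cube, which gives $ED^*_{n,k}\ge c/\sqrt n$.

Otherwise let $M=2^m\ge M_0$ be the largest power of two not exceeding $\min\{c_1kg(d),n\}$, and put $d'=\min(d,m)$. Since $k,n\ge2^{\sqrt d}$, we have $M^2\ge2^{\sqrt d}$. Hence $d'\ge\sqrt d/2$ and $g(d')\ge cg(d)$.

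Divide $U$ into $2^{m-d'}$ congruent dyadic blocks, and halve each block in the first $d'$ coordinates. This gives $M$ atoms. The atoms of one block form a copy of $\{0,1\}^{d'}$, whose subcubes are dyadic boxes.

Take a uniform sample whose size is Poisson with mean $n$, and let $N(A)$ count its points in $A$. Colour each atom $Q$ according to whether $N(Q)>n/M$. The colours are independent. Apply Lemma 5 to both colours in each block. We obtain a dyadic partition into cells of a single colour each, with expected size at most $CM/g(d)\le Cc_1k$. For this partition,

$$\sum_A\big|N(A)-n|A|\big|=Z\equiv\sum_Q|N(Q)-n/M|.$$

Since $n/M\ge1$, we have $EZ\ge c_0\sqrt{Mn}$ for an absolute constant $c_0$, and $EZ^2\le Mn$. Choose $c_1$ so that the partition has more than $k$ cells with probability at most $c_0^2/4$. By the Cauchy–Schwarz inequality, that event contributes at most $\frac12c_0\sqrt{Mn}$ to $EZ$.

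Adding or deleting one observation changes the sum of absolute deviations of the counts by at most one, for every partition. Passing from the Poisson sample to a sample of size $n$ therefore gives

$$n\,ED^*_{n,k}\ge\tfrac12c_0\sqrt{Mn}-\sqrt n\ge\tfrac14c_0\sqrt{Mn}$$

when $M_0$ is large. As $M\ge\frac12\min\{c_1kg(d),n\}$, this proves (ii). ∎
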